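# A Transitive Majority Vote and the Optimal Sample Complexity of Separable Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant, the worst-case sample complexity of separable ranking with an arbitrary set of crucial pairs, when instances are drawn independently and all pairs among them are labeled. Given any algorithm that separates its training data with functions from a class of dimension $d$, we construct a ranking function whose misranking probability is $O((d+\ln(1/\delta))/(mE))$ with probability $1-\delta$. Here $m$ is the number of instances, $E$ is the fraction of pairs that are crucial, and $d$ may be the VC or fat-shattering dimension on pairs. Applied to RankBoost, this gives a weak-to-strong ranking algorithm that is worst-case optimal once the VC dimension of the weak rankers is at least logarithmic in the inverse edge.

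The analogous bounds for classification use majority votes, but a majority of rankings can be cyclic. Our main tool is a randomized voting rule that always returns a ranking. For every instance and every $\eta$, the comparisons involving that instance in which the rule overrules a $1-\eta$ majority have expected measure $O(\eta^2)$. The exponent cannot be improved. If pairs are sampled instead of instances, we show that for some classes every algorithm that returns a ranking loses a logarithmic factor.

## 1 Introduction

Noor has read a random selection of the books in a library, and she wants the whole catalog put in order for her. For some pairs of the books she has read, she can say which is better. These are her "crucial pairs." Other pairs, such as a cookbook and a thriller, she declines to compare, and there need be no pattern to which ones. How many books must she read before an algorithm can produce a list that respects nearly all of her preferences?

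This is the general ranking problem of Rudin, Cortes, Mohri and Schapire [19], who build on the work of Freund et al. [12] on RankBoost. They proved a margin-based generalization bound, and gave an algorithm that maximizes the margin in the separable case, where all crucial pairs can be ranked correctly. Faster rates appear in [20] in terms of covering numbers, and in the work of Clémençon, Lugosi and Vayatis [7] for VC classes. For general VC classes and for RankBoost's hypothesis space, these bounds exceed the natural lower bound by logarithmic factors.

In classification, the corresponding gap is real for the usual algorithms. A consistent learner can lose a logarithm [4], and so can AdaBoost [16]. Hanneke [13], following Simon [22], closed the gap with a majority vote of learners trained on overlapping subsamples. Larsen and Ritzert [17] did the same for boosting; see also [1, 9, 15]. These methods can be run on pairs, but the result is a table of pairwise predictions that may contain cycles. Noor cannot read a list from it.

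There are two familiar ways around this obstacle, and both are limited. One can convert pairwise predictions into an order [8]. The conversions that lose only a constant factor need bipartite or complete preferences, or similar structure [2, 3, 5]. Alternatively, one can use an optimal learner that stays inside the hypothesis space. Such a learner exists for linear functions, but not for general classes [6].

In Section 3 we state an optimal bound for arbitrary separable preferences. It is attained by a genuine ranking function, built from polylogarithmically many calls to any algorithm that separates its training data.

The bound rests on a theorem about voting, given in Section 4. Suppose that all but a fraction $\eta$ of the voters place $x$ above $y$. A voter chosen at random reverses this pair with probability at most $\eta$, which only reproduces the voters' own error. Our rule reverses such pairs on a set of $y$'s of expected measure $O(\eta^2)$.

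The closest earlier result is due to Fox, Keevash and Sudakov [11]: a digraph on $n$ vertices with no cycle of length at most $r$ can be made acyclic by deleting $O(n^2/r^2)$ edges. This gives the bound $O(\eta^2)$ for one value of $\eta$, on average over $x$. Learning requires it for every $x$ and for all $\eta$ at once, because the errors may sit on a very small, unknown set of instances.

Section 5 specializes to RankBoost and gives lower bounds. It also shows that the result depends on sampling instances, as in [19], and fails when pairs are sampled.

Our contributions are thus 1) the worst-case sample complexity of separable ranking, 2) a transitive voting rule with optimal quadratic error, and 3) an optimal weak-to-strong ranking algorithm, under the condition on the weak rankers in Corollary 1.

## 2 Notation

The training set $S$ consists of $m$ independent draws from an unknown distribution $\mathcal D$ on $\mathcal X$. The truth function $\pi:\mathcal X\times\mathcal X\to\{0,1\}$ satisfies $\pi(x,x)=0$, and $(x,y)$ is *crucial* if $\pi(x,y)=1$. The learner sees $\pi$ on all pairs from $S$. Let $E=\mathbb E_{x,y\sim\mathcal D}\,\pi(x,y)>0$. For a ranking function $f:\mathcal X\to\mathbb R$, put
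$$\operatorname{err}(f)=\mathbb P_{x,y\sim\mathcal D}\{\pi(x,y)=1,\ f(x)\le f(y)\},\qquad \mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}=\operatorname{err}(f)/E .$$

Let $\mathcal F$ be a class of ranking functions and let $\theta\ge0$. A *base ranker* for $(\mathcal F,\theta)$ takes any finite sample labeled by $\pi$ and returns some $f\in\mathcal F$ with $f(x)-f(y)>\theta$ for all crucial pairs in that sample. Its existence is our separability assumption.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We have not optimized them. We make the usual measurability assumptions.

## 3 An Optimal Bound for Ranking

We use one complexity measure for the cases $\theta=0$ and $\theta>0$. Say that $(\mathcal F,\theta)$ has *dimension at most $d$*, where $d\ge1$, if every set $P$ of $n$ ordered pairs has a family of at most
$$\exp\!\big(d\ln^2(e+n/d)\big) \tag{1}$$
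subsets with the following property. For each $f\in\mathcal F$, some member of the family contains every $(x,y)\in P$ with $f(x)-f(y)\le0$, and contains no $(x,y)$ with $f(x)-f(y)>\theta$. Expression (1) is increasing in both $n$ and $d$.

**Theorem 1.** *Let $(\mathcal F,\theta)$ have dimension at most $d$, and let $0<\delta<1$. Given $d$, $\delta$, a base ranker and $S$, the algorithm of Section 4.2 returns a function $g:\mathcal X\to\mathbb R$ such that, with probability at least $1-\delta$,*
$$\mathbb P_{\mathcal D}\{\mathrm{misrank}_g\}\le C\,\frac{d+\ln(1/\delta)}{mE}.$$
*It calls the base ranker $O(\ln^{14}(em))$ times. The remaining work is polynomial in $m$, counting each evaluation of a returned function as one step.*

The proof is in Appendix A. The function $g$ need not belong to $\mathcal F$.

The next proposition relates $d$ to the usual measures. Write $\Delta\mathcal F$ for the class of functions $(x,y)\mapsto f(x)-f(y)$ with $f\in\mathcal F$. Recall that $\mathrm{fat}_\gamma$ is the largest number of points at which a class realizes every sign pattern with margin $\gamma$ around some fixed levels.

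**Proposition 1.** *One may take*

*(a) $d=2v$, if the sets $\{(x,y):f(x)\le f(y)\}$ have VC dimension at most $v$, where $v\ge1$;*

*(b) $d=C\,(1+\mathrm{fat}_{c\theta}(\Delta\mathcal F))$, if $\theta>0$;*

*(c) $d=CV/\theta^2$, if $0<\theta\le1$ and $\mathcal F$ is the convex hull of a class $\mathcal H$ of $\{0,1\}$-valued weak rankers of VC dimension at most $V$, where $V\ge1$.*

*Proof.* Part (a) is Sauer's lemma.

For (b) we use the following consequence of Rudelson and Vershynin [18, Theorem 4.4]. A class of $[-1,1]$-valued functions on $n$ points with $\mathrm{fat}_c\le v$, where $1\le v\le n$, has an $L_\infty$ cover of radius $1/3$ and size at most $\exp(Cv\ln^2(en/v))$.

Apply this to the functions $(f(x)-f(y))/\theta$ clipped to $[-1,1]$. Clipping does not increase the fat-shattering dimension. For each center of the cover, take the set of pairs on which it is at most $1/2$. These sets form the required family.

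For (c), suppose $\Delta\mathcal F$ shatters $n$ pairs $(x_i,y_i)$ with margin $\gamma$. With independent random signs $\sigma_i$,
$$\gamma n\le\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_i\big(h(x_i)-h(y_i)\big)\le C\sqrt{Vn},$$
by the standard Rademacher bound for VC classes. Hence $n\le CV/\gamma^2$, and (b) applies. ∎

Section 5 shows that Theorem 1 cannot be improved as a function of $d$, $m$, $E$ and $\delta$. A particular class may still be easier than its dimension on pairs suggests. We do not determine the rate of every individual class, and we do not treat the non-separable case.

## 4 Voting Algorithms for Ranking

Section 4.1 describes how to combine arbitrary rankings. It uses neither $\pi$ nor $\mathcal F$. Section 4.2 describes which rankings to combine.

### 4.1 A Transitive Majority Vote

Let $f_1,\dots,f_N$ be ranking functions, called voters. The *dissent* from placing $x$ above $y$ is
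$$\ell(x,y)=\frac1N\,\#\{k:f_k(x)\le f_k(y)\}.$$
It takes values in $\{0,1/N,\dots,1\}$, and for all $x,y,z$,
$$\ell(x,z)\le\ell(x,y)+\ell(y,z),\qquad \ell(x,y)+\ell(y,x)\ge1. \tag{2}$$

**Theorem 2.** *From any $N$ voters and $O(N^{11})$ unlabeled draws from $\mathcal D$, the algorithm Transitive Vote builds, in time polynomial in $N$, a random ranking function $g$ such that for every $x\in\mathcal X$ and every $\eta\ge0$,*
$$\mathbb E\;\mathcal D\{y:\ \ell(x,y)\le\eta,\ g(x)\le g(y)\}\le C\eta^2,$$
$$\mathbb E\;\mathcal D\{y:\ \ell(y,x)\le\eta,\ g(y)\le g(x)\}\le C\eta^2 .$$

The exponent is optimal. Place $N$ equally likely instances on a cycle, and let the voters be the $N$ ways of cutting it open. Every edge has dissent $\eta=1/N$, and every ranking fails on some edge. So the first quantity averages at least $\eta^2$ over $x$.

Like the algorithms of [2], Transitive Vote splits the instances repeatedly using random pivots. What matters is the size of the majority needed to pass the pivot. We choose this threshold where few instances are borderline, at all scales at once. Say that $\tau$ *separates* two numbers if exactly one of them is at most $\tau$.

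**Lemma 1.** *Let $\nu$ be a finite measure on a finite set $G\subset\mathbb R$ of diameter at most $1$. There is a random threshold $\tau\in(1/4,1/2)\setminus G$ such that for all $t\in G$ and $\eta>0$,*
$$\mathbb E\,\nu\{u:\tau\text{ separates }t,u\text{ and }|u-t|\le\eta\}\le C\eta^2\;\mathbb E\,\nu\{u:\tau\text{ separates }t,u\}. \tag{3}$$

Only the way $\tau$ splits $G$ matters, and it suffices to check those $\eta$ that are distances between points of $G$. The law of $\tau$ can therefore be found by a linear program of size polynomial in $|G|$.

**Transitive Vote.** Maintain an ordered partition of $\mathcal X$ into cells, starting with one cell. In each of $2N^2$ rounds, do the following.

1. Draw a pivot $z$ and a batch of $N^9$ further instances from $\mathcal D$.
2. Put $\varphi(x)=\ell(x,z)$ in odd rounds and $\varphi(x)=\ell(z,x)$ in even rounds.
3. For each cell, let $\hat\nu$ put mass $N^{-9}$ at $\varphi(y)$ for each batch instance $y$ in that cell. Draw a threshold $\tau$ for the cell from Lemma 1, applied to $\hat\nu$ and $G=\{0,1/N,\dots,1\}$. If $\hat\nu=0$, take $\tau=3/8$.
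4. Split the cell into $\{\varphi\le\tau\}$ and $\{\varphi>\tau\}$. The first part goes above the second in odd rounds, and below it in even rounds.

Finally, order each cell by $f_1$.

To express the result as a function, let $b_i(x)\in\{0,1\}$ indicate that $x$ went into the upper part in round $i$, and set
$$g(x)=\sum_{i=1}^{2N^2}2^{-i}b_i(x)+\frac{2^{-2N^2}}{1+e^{-f_1(x)}} .$$
Thresholds need to be stored only for cells that contain a batch instance. Thus $g$ can be built and evaluated in polynomial time.

*Proof (of Theorem 2).* Suppose $\ell(x,y)\le\eta$, and some round splits the common cell of $x$ and $y$ with $y$ on top. By (2), an odd round has $\varphi(y)\le\tau<\varphi(x)\le\varphi(y)+\eta$, and an even round has $\varphi(x)\le\tau<\varphi(y)\le\varphi(x)+\eta$. In both cases,
$$\tau\text{ separates }\varphi(x),\varphi(y)\quad\text{and}\quad|\varphi(x)-\varphi(y)|\le\eta. \tag{4}$$
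In particular, no round reverses a pair with zero dissent, and $f_1$ ranks such a pair correctly. This settles $\eta<1/N$. The case $\eta>1/4$ is trivial, so fix $x$ and $\eta\in[1/N,1/4]$.

*Pairs reversed in some round.* Condition on the earlier rounds and on the current pivot. Let $\nu$ be the image under $\varphi$ of $\mathcal D$ restricted to the cell of $x$. Since $|G|=N+1$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|\hat\nu-\nu\|_1\le\sqrt{(N+1)/N^9}\le2N^{-4}.$$
Apply (3) to $\hat\nu$ with $t=\varphi(x)$, and replace $\hat\nu$ by $\nu$ on both sides. The expected measure of the $y$'s in the cell that satisfy (4) is then at most
$$C\eta^2\;\mathbb E[\text{measure that the cell of }x\text{ loses in this round}]+CN^{-4}.$$
Over all rounds, the cell of $x$ loses measure at most $1$. The total is therefore at most $C\eta^2+CN^{-2}\le C\eta^2$. Since (4) is symmetric in $x$ and $y$, this applies to both inequalities of the theorem.

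*Pairs that are never split.* Let $\Gamma$ be the set of $y$ in the current cell of $x$ with $\ell(x,y)\le1/4$, and let $\gamma=\mathcal D(\Gamma)$. In an odd round with pivot $z\in\Gamma$, the instance $x$ goes into the upper part. Every $y\in\Gamma$ with $\ell(y,z)\ge1/2$ goes into the lower part.

By (2), such pairs $(y,z)\in\Gamma^2$ have measure at least $\gamma^2/2$. So each odd round decreases $\mathbb E\gamma$ by at least $(\mathbb E\gamma)^2/2$, and hence increases $1/\mathbb E\gamma$ by at least $1/2$. No round increases $\gamma$. At the end, $\mathbb E\gamma\le2/N^2\le2\eta^2$. The even rounds give the same bound for the $y$'s with $\ell(y,x)\le1/4$. ∎

*Proof (of Lemma 1).* We may assume that $\nu$ is a probability measure. By the minimax theorem for finite games, it is enough to find, for each finitely supported distribution $\mu$ on pairs $(t,\eta)$, a single $\tau$ with $A(\tau)\le C\,B(\tau)$. Here
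$$A(\tau)=\iint\frac{\mathbf 1[\tau\text{ separates }t,u;\ |u-t|\le\eta]}{\eta^2}\,d\nu\,d\mu,\qquad B(\tau)=\iint\mathbf 1[\tau\text{ separates }t,u]\,d\nu\,d\mu .$$

After reflecting about $3/8$ if necessary, assume $\nu\{u<3/8\}\le1/2$. Write $\mu_r=\mu\{t\le r\}$, $\nu_r=\nu\{u\le r\}$ and $\Lambda(r)=(\mu_r+\nu_r)/2$. For $\tau<3/8$,
$$B(\tau)=\mu_\tau(1-\nu_\tau)+(1-\mu_\tau)\nu_\tau\ge\max\{\mu_\tau/2,\ \nu_\tau\}\ge\tfrac23\Lambda(\tau). \tag{5}$$

We first locate a place where $\Lambda$ grows slowly, as in region-growing arguments [11, 21]. Let $a$ maximize $\Lambda(r)^{1/3}-32r$ over $r\ge1/4$, and put $w=\Lambda(a)^{1/3}/32$. Then $a\le1/4+1/32$, $w\le1/32$, and
$$\Lambda(a+v)\le32^3(w+v)^3\qquad\text{for all }v\ge0. \tag{6}$$
If $w=0$, a threshold slightly above $a$ has $\Lambda(\tau)=0$, and so $A(\tau)=0$. Otherwise we choose $\tau$ in $(a,a+w)\subset(1/4,3/8)$. By (5), it suffices to obtain $A(\tau)\le Cw^3$.

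Consider the separated pairs with $2^kw<|u-t|\le2^{k+1}w$, where $k\ge0$. One point is at most $a+w$, and the other is at most $a+w+2^{k+1}w$. By (6), these pairs have measure at most $Cw^3(2^kw)^3$. On them the integrand of $A$ is at most $(2^kw)^{-2}$. Summing over the $k$ with $2^kw<1$ gives at most $Cw^3$, for every $\tau\in(a,a+w)$.

In a separated pair with $|u-t|\le w$, both points are at most $a+2w$. Let $\mu'$ and $\nu'$ be the restrictions of $\mu$ and $\nu$ to such points. By (6), each has mass at most $Cw^3$. These pairs contribute at most $M(\tau)K(\tau)$, where
$$M(\tau)=\sup_{\eta>0}\frac{\nu'([\tau-\eta,\tau+\eta])}{\eta},\qquad K(\tau)=\int\frac{\mathbf 1[|t-\tau|\le\eta]}{\eta}\,d\mu' .$$
By the Hardy–Littlewood maximal inequality, $\{M>\lambda\}$ has length at most $Cw^3/\lambda$ for every $\lambda>0$. The same holds for $K$, because $\int K\,d\tau$ is twice the mass of $\mu'$. Hence some $\tau\in(a,a+w)\setminus G$ has $M(\tau)\le Cw^2$ and $K(\tau)\le Cw^2$. For this $\tau$, the remaining contribution is at most $Cw^4\le Cw^3$. ∎

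When $\ell$ never vanishes, the proof of Theorem 2 uses only its range and (2). Given a digraph with no cycle shorter than $r$, we may therefore take $N=r$ and let $\ell(x,y)$ be the length of a shortest nonempty walk from $x$ to $y$, divided by $r$ and capped at $1$. This gives a random ordering of its $n$ vertices in which *every* vertex meets $O(n/r^2)$ backward edges in expectation.

### 4.2 Choosing the Voters

Put $\bar d=d+\ln(1/\delta)+C_*$, where $C_*$ is a large absolute constant. If $m/\bar d$ is below a suitable absolute constant, Theorem 1 is trivial and we return any function. Otherwise set
$$I=\lceil19\ln\ln(em/\bar d)\rceil,\qquad N=2^I,$$
and divide $S$ into thirds.

1. From the first third, take disjoint blocks $S_{i,0}$ and $S_{i,1}$, each of size $\lfloor m/(12i^2)\rfloor$, for $i=1,\dots,I$. For each $\omega\in\{0,1\}^I$, obtain a voter $f_\omega$ by running the base ranker on $S_{1,\omega_1}\cup\dots\cup S_{I,\omega_I}$.
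2. Run Transitive Vote $\lceil\bar d\rceil$ times on these voters, using disjoint parts of the second third.
3. Divide the last third into disjoint ordered pairs. Return the output of step 2 that misranks the fewest crucial pairs among them.

There are enough instances for step 2, because $N$ is polylogarithmic in $m/\bar d$.

## 5 RankBoost and Lower Bounds

Classification embeds in ranking by comparing every instance with one fixed instance. Say that $(\mathcal F,\theta)$ *shatters $x_1,\dots,x_k$ around $z$* if for every $\sigma\in\{\pm1\}^k$, some $f\in\mathcal F$ has $\sigma_i(f(x_i)-f(z))>\theta$ for all $i$. The classical argument [10] then gives the following bound.

**Theorem 3.** *Suppose $(\mathcal F,\theta)$ shatters $k\ge2$ instances around some $z$. Let $0<E\le1/4$ and $0<\delta\le1/8$. For every algorithm and every $m$, there are $\mathcal D$ and $\pi$ with this value of $E$, separated by a member of $\mathcal F$ with margin above $\theta$, such that with probability at least $\delta$ the output $g$ satisfies*
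$$\mathbb P_{\mathcal D}\{\mathrm{misrank}_g\}\ge c\,\min\Big\{1,\ \frac{k+\ln(1/\delta)}{mE}\Big\}.$$

For example, linear functions on $\mathbb R^k$ have dimension at most $2k$ and shatter the basis vectors around the origin. So Theorem 1 is optimal in the worst case.

*Proof.* Choose $b\le1/2$ with $b(1-b)=E$, so that $b\le2E$. Give $z$ mass $1-b$ and the $x_i$ total mass $b$. Choose $\sigma$ uniformly. Make $(x_i,z)$ crucial if $\sigma_i=1$, and $(z,x_i)$ crucial otherwise. The misranking probability is the mass of the misplaced $x_i$, divided by $b$. An unseen $x_i$ is misplaced with probability at least $1/2$.

First give each of $x_2,\dots,x_k$ mass $q=\min\{b/(k-1),\,1/(2m)\}$, and give the rest to $x_1$. Each of these $k-1$ instances is misplaced with probability at least $1/4$. So at least an eighth of them are misplaced with probability at least $1/7$. The misranking probability is then at least $(k-1)q/(8b)$.

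Alternatively, give $x_2$ mass $q=\min\{b,\,\ln(1/(2\delta))/(2m)\}$, and give the rest to $x_1$. Then $x_2$ is unseen with probability at least $e^{-2qm}\ge2\delta$. So the misranking probability is at least $q/b$ with probability at least $\delta$.

Take the larger bound, and fix $\sigma$ by averaging. ∎

A *weak ranking algorithm with edge $\rho$* takes any distribution on finitely many crucial pairs and returns $h\in\mathcal H$ with $\mathbb E[h(x)-h(y)]\ge\rho$.

**Corollary 1.** *Let $\mathcal H$ be a $\{0,1\}$-valued class of VC dimension at most $V$, where $V\ge1$. Given a weak ranking algorithm with edge $\rho$, misranking probability at most $\varepsilon$ can be achieved with probability $1-\delta$ from*
$$m=O\!\left(\frac{V/\rho^2+\ln(1/\delta)}{\varepsilon E}\right)$$
*instances, using $\rho^{-2}\operatorname{polylog}m$ calls and time polynomial in $m$. If $\rho\le1/4$, $E\le1/4$, $\delta\le1/8$, $\varepsilon\le c$ and $V\ge C\ln(1/\rho)$, then for some such $\mathcal H$ every algorithm needs this many instances, up to a constant factor.*

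*Proof.* Run RankBoost for $T$ rounds with the fixed step $\alpha=\rho/2$, and let $f$ be the average of the chosen weak rankers. By Hoeffding's lemma, each round multiplies the exponential loss by at most $e^{-\alpha\rho+\alpha^2/2}$. The loss starts at no more than $m^2$, so every crucial training pair has
$$f(x)-f(y)\ge\frac{3\rho}4-\frac{4\ln m}{\rho T}.$$
For $T>16\rho^{-2}\ln m$, this is a base ranker with $\theta=\rho/2$. Apply Theorem 1 and Proposition 1(c).

For the lower bound we use random weak rankers, as in [17]. Let $u=\lfloor1/(16\rho^2)\rfloor$, $n=\lfloor cV\rfloor$ and $k=nu$. Divide the coordinates of $\mathbb R^k$ into $n$ blocks of size $u$. Fix $w$ with $\|w\|_1=1$, and draw $v$ uniformly from $\{\pm1\}^k$. By the Paley–Zygmund inequality, each block $J$ satisfies
$$\langle w_J,v_J\rangle\ge\tfrac12\|w_J\|_2\ge2\rho\|w_J\|_1$$
with probability at least $3/32$. So the halfspace $\{v:\langle w,v\rangle\ge2\rho\}$ has probability at least $\beta=(3/32)^n$.

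By the $\varepsilon$-net theorem [14], some set of $O((k/\beta)\ln(1/\beta))$ sign vectors meets every halfspace of probability at least $\beta$. For each vector $v$ in this set, include the two weak rankers with $h(x_i)=(1+v_i)/2$ and $h(z)\in\{0,1\}$. Then $\log_2|\mathcal H|\le C(n+\ln k)\le V$.

Now take any $\pi$ from the proof of Theorem 3. A distribution $(q_i)$ on its crucial pairs corresponds to $w_i=\sigma_iq_i$. The two weak rankers attached to a suitable $v$ have average edge $\langle w,v\rangle/2\ge\rho$. So choosing the best member of $\mathcal H$ is a weak ranking algorithm, and it gives the learner no additional information. The proof of Theorem 3 applies with $k\ge cV/\rho^2$. ∎

Finally, consider the model in which the learner receives $m$ independent *crucial pairs* from an arbitrary distribution, and is tested on a further pair. Unrestricted pairwise predictions achieve expected error $O(v/m)$ for VC dimension $v$ [13]. Rankings do not. The proof adapts the coupon-collector argument used for proper learning [4, 6].

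**Theorem 4.** *Let $k\ge1$ and $m\ge2k$. There is a class of rankings with VC dimension at most $2k$ on pairs such that, when $m$ crucial pairs are sampled, every algorithm that returns a ranking function has expected misranking probability at least $ck\ln(m/k)/m$ on some problem separated by the class.*

*Proof.* Let $K\ge2$ be the smallest integer with $kK\ln K\ge2m$. Take $k$ disjoint directed cycles of length $K+1$. A hypothesis cuts one edge of each cycle, orders the resulting paths, and stacks them in a fixed order. On $t$ pairs within one cycle, moving the cut produces at most $2t$ patterns. So at most two pairs per cycle can be shattered.

Choose the cuts uniformly at random, and sample uniformly from the $kK$ remaining edges. A given one of these edges is unseen with probability at least $e^{-2m/(kK)}\ge1/K$, and these events are negatively correlated. By the second moment method, a given cycle has an unseen crucial edge with probability at least $1/2$.

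Every ranking fails on some edge of that cycle. Given the sample, the cut is uniform among the cycle's unseen edges. So the output misranks a crucial edge of the cycle with probability at least $1/4$. The expected error is at least $1/(4K)\ge ck\ln(m/k)/m$. ∎

Requiring a list can therefore cost a logarithmic factor when pairs are sampled. When instances are sampled, its worst-case cost is a constant.

## References

[1] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? *COLT*, 2024.

[2] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5), 2008.

[3] N. Ailon and M. Mohri. An efficient reduction of ranking to classification. *COLT*, 2008.

[4] P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66, 2007.

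[5] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 72, 2008.

[6] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[7] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36(2), 2008.

[8] W. Cohen, R. Schapire, and Y. Singer. Learning to order things. *Journal of Artificial Intelligence Research*, 10, 1999.

[9] A. da Cunha, K. G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.

[10] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

[11] J. Fox, P. Keevash, and B. Sudakov. Directed graphs without short cycles. *Combinatorics, Probability and Computing*, 19, 2010.

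[12] Y. Freund, R. Iyer, R. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *JMLR*, 4, 2003.

[13] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.

[14] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete and Computational Geometry*, 2, 1987.

[15] M. M. Høgsgaard and K. G. Larsen. Improved margin generalization bounds for voting classifiers. *COLT*, 2025.

[16] M. M. Høgsgaard, K. G. Larsen, and M. Ritzert. AdaBoost is not an optimal weak to strong learner. *ICML*, 2023.

[17] K. G. Larsen and M. Ritzert. Optimal weak to strong learning. *NeurIPS*, 2022.

[18] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164, 2006.

[19] C. Rudin, C. Cortes, M. Mohri, and R. Schapire. Margin-based ranking meets boosting in the middle. *COLT*, 2005.

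[20] C. Rudin and R. Schapire. Margin-based ranking and an equivalence between AdaBoost and RankBoost. *JMLR*, 10, 2009.

[21] P. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15, 1995.

[22] H. U. Simon. An almost optimal PAC algorithm. *COLT*, 2015.

## A Proof of Theorem 1

The idea of bounding one voter's error on the error region of others is due to Simon [22] and Hanneke [13]. We apply it to groups of instances. Theorem 2 spreads the reversed pairs thinly over the instances, and large groups detect a thinly spread set of pairs more efficiently than single pairs do. Throughout, $m/\bar d$ exceeds a large absolute constant.

A *group* is a tuple $\xi\sim\mathcal D^s$, where $s\ge2$. Call $f$ *safe* on $\xi$ if it has margin above $\theta$ on every crucial pair within $\xi$. Let $W_f$ be the set of groups in which $f$ misranks some crucial pair.

**Lemma 2.** *Fix $R\subseteq\mathcal X^s$ and $u\ge d$. With probability at least $1-4e^{-u}$ over $n$ independent groups, every $f\in\mathcal F$ that is safe on all of them satisfies*
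$$n\,\mathcal D^s(W_f\cap R)\le Cu\Big(\ln^2(es)+\ln^2\!\big(e+n\mathcal D^s(R)/u\big)\Big).$$

*Proof.* Put $Q=4n\mathcal D^s(R)+u$ and $h=u\ln^2(e+s^2Q/u)$. Suppose some safe $f$ has $n\mathcal D^s(W_f\cap R)>8(h+u)$. By Chebyshev's inequality, a second sample of $n$ groups then has at least $4(h+u)$ members in $W_f\cap R$, with probability at least $1/2$.

By Chernoff's bound, at most $Q$ of the $2n$ groups lie in $R$, except with probability $e^{-u}$. Fix such a double sample, and swap corresponding groups between the two samples at random. The groups in $R$ contain at most $s^2Q$ ordered pairs, so (1) gives a family of at most $e^h$ subsets of these pairs.

For each subset, mark the groups in $R$ that contain a crucial pair from it. For the subset belonging to $f$, at least $4(h+u)$ groups are marked, and all of them lie in the second sample. For any fixed subset, the swaps produce this outcome with probability at most $2^{-4(h+u)}\le e^{-h-u}$.

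The supposition therefore has probability at most $2(e^{-u}+e^{-u})$. Finally, $8(h+u)$ is at most the stated bound. ∎

The next lemma shows that a substantial fraction of the voters rarely errs on the same group.

**Lemma 3.** *Let $0\le j\le I$ and $s=2\cdot4^j$. Let $p(\xi)$ be the fraction of voters $f_\omega$ with $\xi\in W_{f_\omega}$. With probability at least $1-Ce^{-\bar d-j}$,*
$$\mathbb E_\xi\,p(\xi)^{3/2}\le CB,\qquad\text{where }B=(j+1)^3s\,\bar d/m .$$

*Proof.* If the base ranker is randomized, fix its coins. Cut each block $S_{i,b}$ into $n_i$ groups, discarding any remainder. Since $s$ and $I$ are polylogarithmic in $m/\bar d$, we have $n_i\ge m/(24i^2s)$.

For $v\in\{0,1\}^i$, define $p_v$ like $p$, but using only the voters whose index begins with $v$. Put
$$\Psi_i=\max_{v\in\{0,1\}^i}\mathbb E_\xi\,p_v^{3/2}.$$

Let $v$ have length $i\ge1$ and last bit $b$, and let $v'$ differ from $v$ only in that bit. The voters under $v'$ do not depend on $S_{i,b}$. The voters under $v$ are safe on all its groups. Conditioning on the other blocks, we may therefore apply Lemma 2 to $S_{i,b}$ with
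$$R_k=\{p_{v'}>4^{-k}\},\qquad u_k=\bar d+i+j+k,\qquad k=1,2,\dots$$
The failure probabilities, summed over all $i$, $v$ and $k$, are at most $Ce^{-\bar d-j}$.

We have $\sqrt{p_{v'}}\le\sum_{k\ge1}2^{-k}\mathbf 1_{R_k}$, and $\mathcal D^s(R_k)\le8^k\Psi_i$ by Markov's inequality. Average Lemma 2 over the voters under $v$, and sum over $k$ with weights $2^{-k}$. With $u=\bar d+i+j$, this gives
$$n_i\,\mathbb E_\xi\big[p_v\sqrt{p_{v'}}\big]\le Cu\Big((j+1)^2+\ln^2(e+n_i\Psi_i/u)\Big)\le\frac{n_i\Psi_i}4+Cu(j+1)^2 .$$
The last step uses the fact that $C\ln^2(e+y)-y/4$ is bounded above for $y\ge0$. Hence
$$\mathbb E_\xi\big[p_v\sqrt{p_{v'}}\big]\le\Psi_i/4+Ci^3B,$$
and the same holds with $v$ and $v'$ exchanged.

The function for their common prefix is $(p_v+p_{v'})/2$. Since the square root is subadditive,
$$\Big(\frac{p_v+p_{v'}}2\Big)^{3/2}\le2^{-3/2}\Big(p_v^{3/2}+p_{v'}^{3/2}+p_v\sqrt{p_{v'}}+p_{v'}\sqrt{p_v}\Big).$$
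As $\tfrac54\cdot2^{-1/2}<0.9$, we obtain
$$\Psi_{i-1}\le0.9\,\Psi_i+Ci^3B. \tag{7}$$

To start the recursion, apply Lemma 2 to $S_{1,0}$ and $S_{1,1}$, with $R=\mathcal X^s$ and $u=\bar d+j$. This gives $\Psi_I\le CB\ln^2(em/\bar d)$. By the choice of $I$, we have $0.9^I\ln^2(em/\bar d)\le1$. Iterating (7) now gives $\Psi_0\le CB$. ∎

We pass from groups back to pairs by a second moment argument.

**Lemma 4.** *Let $r:\mathcal X^2\to[0,1]$ satisfy $\mathbb E_y\,r(x,y)\le K/s$ and $\mathbb E_y\,r(y,x)\le K/s$ for every $x$. Suppose that a group contains a pair with $r>0$ with probability at most $\beta\le1/2$. Then*
$$\mathbb E_{x,y}\,r(x,y)\le(16K+8)\beta/s^2 .$$

*Proof.* Let $Z=\sum_{a\ne b}r(\xi_a,\xi_b)$, so that $\mathbb EZ=s(s-1)\,\mathbb Er$. In $\mathbb EZ^2$, disjoint index pairs contribute at most $(\mathbb EZ)^2$. Those sharing one index contribute at most $4K\,\mathbb EZ$, and those sharing both contribute at most $2\,\mathbb EZ$. By Cauchy–Schwarz,
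$$(\mathbb EZ)^2\le\beta\,\mathbb EZ^2\le\tfrac12(\mathbb EZ)^2+\beta(4K+2)\,\mathbb EZ .$$
So $\mathbb EZ\le(8K+4)\beta$, and the claim follows from $s(s-1)\ge s^2/2$. ∎

*Proof (of Theorem 1).* Except with probability $Ce^{-\bar d}$, the conclusion of Lemma 3 holds for all $j$. Fix such voters, and let $g$ be the output of one run of Transitive Vote. For $0\le j\le I$, put $\eta=2^{-j}$, $s=2\cdot4^j$, and
$$r_j(x,y)=\pi(x,y)\;\mathbf 1[\eta/2<\ell(x,y)\le\eta]\;\mathbb P_g\{g(x)\le g(y)\}.$$
Pairs with zero dissent are always ranked correctly, and any other dissent is at least $2^{-I}$. Therefore
$$\mathbb E_g\operatorname{err}(g)=\sum_{j=0}^I\mathbb E_{x,y}\,r_j(x,y).$$

By Theorem 2, every row and column average of $r_j$ is at most $C\eta^2$. This is at most $K/s$ for an absolute constant $K$.

If a group contains a pair with $r_j>0$, then $p(\xi)>\eta/2$. By Lemma 3 and Markov's inequality, this has probability at most
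$$\beta_j=C\,2^{3j/2}(j+1)^3s\,\bar d/m .$$
Since $2^j\le N$ is polylogarithmic in $m/\bar d$, we have $\beta_j\le1/2$. Lemma 4 now gives
$$\mathbb E_{x,y}\,r_j\le C\beta_j/s^2\le C\,2^{-j/2}(j+1)^3\,\bar d/m .$$
The series converges, so $\mathbb E_g\operatorname{err}(g)\le C\bar d/m$.

Given the voters, the $\lceil\bar d\rceil$ runs are independent. By Markov's inequality, at least one of them has error at most $C\bar d/m$, except with probability $e^{-\bar d}$.

Let $\widehat{\operatorname{err}}$ denote the empirical error on the validation pairs. By Chernoff's bound and a union bound, except with probability $Ce^{-\bar d}$, every run satisfies
$$\widehat{\operatorname{err}}\le2\operatorname{err}+C\bar d/m\qquad\text{and}\qquad\operatorname{err}\le2\,\widehat{\operatorname{err}}+C\bar d/m .$$
The selected function therefore has $\operatorname{err}(g)\le C\bar d/m$.

For large enough $C_*$, the total failure probability is at most $\delta$. Since $d\ge1$, we have $\bar d\le C(d+\ln(1/\delta))$, and dividing by $E$ gives the stated bound. The base ranker is called $N\le2(\ln(em/\bar d))^{19\ln2}=O(\ln^{14}(em))$ times, and the remaining work is polynomial by Theorem 2. ∎
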